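# THE PRICE OF FIXED WAVELET FILTERS IN DEEP NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Networks that alternate fixed wavelet modulus layers with learned contractions along channels classify images almost as well as networks whose spatial filters are learned. Each modulus folds the space, so the loss of margin could grow exponentially with depth. We prove that the smallest possible worst-case loss on images of $d$ pixels is of order $\sqrt{\log d}$. We first show that these networks collapse stationary textures for every choice of weights and widths: the within-class variance after $J$ layers is $O(1/J)$. This holds for any finitely supported wavelet tight frame. It yields two Gaussian classes whose means are separated by one learned filter, but remain at distance $O(1/\sqrt{\log d})$ in all such networks. Conversely, with a directional Haar frame, these networks reproduce every contraction of the image up to a factor $O(\sqrt{\log d})$, on Gaussian mixtures with any number of components. Both bounds are therefore sharp. An average pooling after the modulus raises the loss to a power of $d$.

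## 1 INTRODUCTION

The paper *Tight Frame Contractions in Deep Networks* (Anonymous, 2021) reports that a network with fixed wavelet filters, which only learns $1\times1$ contractions along channels, approaches the accuracy of ResNet-18 on ImageNet. Later versions close the gap (Zarka et al., 2021; Guth et al., 2022). These experiments raise two questions. The first is whether anything is lost by fixing the spatial layers. The second, left open in that paper, is how within-class variances and class mean separations evolve across layers.

The existing theory of scattering networks mostly concerns fixed weights. It establishes stability to deformations (Mallat, 2012), energy decay (Waldspurger, 2017; Getter, 2026) and separation capacity (Häberle & Bölcskei, 2026). The decay of the total variance on textures was observed numerically by Mallat (2012) and Bruna & Mallat (2013). For arbitrary tight frames, Mallat & Waldspurger (2013) relate the variance removed by a modulus to sparsity, and prove a convergence without a rate. Norm-constrained networks are now known to approximate all contractions (Goujon, 2026; Murari et al., 2026), but these theorems require the freedom to choose every layer.

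This paper answers both questions in the worst case, up to constant factors. Since the Fisher ratio is unchanged by a rescaling, it does not detect a loss of margin. We therefore compare networks through the gain $\kappa$ by which a contractive network with fixed spatial layers must be multiplied in order to reproduce an arbitrary contraction. An image of $d=4^J$ pixels goes through $J$ wavelet layers. Losing a constant factor in each of them would make $\kappa$ a power of $d$. The optimal gain is of order $\sqrt J$.

The main results are the following:

- A collapse theorem for all weights. For any finitely supported wavelet tight frame, the within-class variance of a texture is $O(1/J)$ at depth $J$, whatever the channel contractions and their widths. A gain of order $\sqrt{\log d}$ is consequently necessary, even for two Gaussian classes.
- A matching construction. With one explicit wavelet frame, a gain of order $\sqrt{\log d}$ is sufficient to reproduce any contraction, simultaneously on all normalized Gaussian mixtures with a given noise level. No sparsity hypothesis is needed.

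Section 2 defines the networks and states the collapse theorem with its consequences for mean separation. Section 3 gives the construction. All proofs are in the appendices.

## 2 COLLAPSE WITH FIXED SPATIAL FILTERS

### 2.1 Learned Scattering Networks

Images are indexed by $\mathbb Z^2$, and $|n|$ is the sup norm of $n\in\mathbb Z^2$. A contraction is a 1-Lipschitz map between Euclidean spaces. A *wavelet frame* consists of a real filter $g_0$ and non-zero complex filters $g_1,\dots,g_K$, with $K\ge1$. They are supported in $[-L,L]^2$ and satisfy

$$|\hat g_0(\omega)|^2+\frac12\sum_{k=1}^K\big(|\hat g_k(\omega)|^2+|\hat g_k(-\omega)|^2\big)=1,\qquad \hat g_0(0)=1. \tag{1}$$

In particular $\hat g_k(0)=0$ for $k\geq 1$. The wavelet modulus layer acts on each channel of a real array $z$ by

$$Wz[n]=\big(z\star g_0[2n],\ |z\star g_1|[2n],\ \dots,\ |z\star g_K|[2n]\big).$$

**Definition 2.1.** *A learned scattering of depth $J$ is defined by*

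$$Z_0=C_0\,x,\qquad Z_j=C_j\,W Z_{j-1},\qquad \Phi(x)=Z_J[0],$$

*where each $C_j$ is a contraction applied to the vector of channels at every position. The numbers of channels are finite and arbitrary.*

**Channel contractions** The operators $F_j^T\rho F_jR_j$ of Anonymous (2021) are particular choices of $C_j$, and so are cascades of such operators, with or without biases. Conversely, ReLU networks whose matrices have norm at most 1 approximate every contraction uniformly on compact sets (Goujon, 2026). A trained batch normalization is a Lipschitz map along channels. Since $W$ is positively homogeneous, any network with Lipschitz channel maps can be written $\kappa\Phi$, where $\Phi$ is a learned scattering and the gain $\kappa$ is the product of the Lipschitz constants. The layer $W$ subsamples without averaging the modulus. Averaging is treated in Proposition 2.3.

### 2.2 Variance and Mean Separation for Arbitrary Weights

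Let $w$ be a standard Gaussian white noise on $\mathbb Z^2$, with any number of channels. A *texture of range $2^{j_0}$* is a stationary field

$$x[n]=\varphi\big((w[n+m])_{|m|\le 2^{j_0}}\big),$$

where $\varphi$ is Lipschitz and may be vector valued. We write $\mathcal E=\mathbb E\|\nabla\varphi\|^2$, with the Hilbert–Schmidt norm. If $\varphi$ is affine, then $x$ is Gaussian and $\mathcal E$ is the variance of $x[0]$. Let $V_j$ be the trace of the covariance of $Z_j[0]$. When each class is a texture, the trace of the within-class covariance $\Sigma_W$ at layer $j$ is the average of $V_j$ over classes.

The following theorem shows that no choice of weights can prevent the collapse of a texture. It is proved in Appendix A.

**Theorem 2.1.** *For every wavelet frame there is a constant $B$ such that, for every texture of range $2^{j_0}$ and every learned scattering of depth $J\ge j_0$,*

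$$V_J\le \frac{B\,\mathcal E}{J-j_0+1}. \tag{2}$$

The constant does not depend on the weights or on the widths. As long as the weights keep the class means apart, the ratio of between-class to within-class variance thus grows at least linearly with depth.

The proof considers $s$ consecutive layers over which the variance stays close to a value $V$. The channels must then be sparse, because a modulus removes variance from any channel that is not. They must also be close to sums of local functions of the noise, of polynomial degree $D=O(\mathcal E/V)$. A sparse sum of this kind is carried by at most $9^D$ positions. On the other hand, the successive moduli correlate the output with its translates at a positive proportion of the $s$ dyadic scales. This requires exponentially many positions in $s$, so $s=O(\mathcal E/V)$.

**Mean separation** Collapse also erases differences between classes, if they only appear at large scales. Let $w,w'$ be independent scalar white noises, let $0\le\sigma\le1$, and define two classes with opposite echoes at a lag $\ell\in\mathbb Z^2$:

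$$x_\pm[n]=\tfrac12\big(w'[n]\pm w'[n+\ell]\big)+\sigma w[n]. \tag{3}$$

The sum $x_\pm[n]+x_\pm[n+\ell]$ is Gaussian with variance $1+2\sigma^2\pm\frac12$. The class means of $\frac12|x[n]+x[n+\ell]|$ therefore differ by more than $1/9$, for any $\ell\neq0$. One learned filter with two coefficients is enough to separate them.

**Corollary 2.2.** *For every wavelet frame there is a constant $B'$ such that, for all $|\ell|\geq2$ and every learned scattering of any depth,*

$$\|\mathbb E\,\Phi(x_+)-\mathbb E\,\Phi(x_-)\|\le \frac{B'}{\sqrt{\log|\ell|}}. \tag{4}$$

**Average pooling** The DeepFrame network of Anonymous (2021) replaces $|z\star g_k|[2n]$ by $|z\star g_k|\star g_0[2n]$. With finitely supported filters, this changes the order of both bounds.

**Proposition 2.3.** *With this pooling, there is $\alpha>0$, depending only on the wavelet frame, such that $V_J\le 4^{-\alpha(J-j_0)}V_{j_0}$ for all weights. The right-hand side of (4) can be replaced by $B'|\ell|^{-\alpha}$.*

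Both statements are proved in Appendix B.

## 3 REPRODUCING CONTRACTIONS ALONG CHANNELS

We now show that the loss in Corollary 2.2 is the worst that can occur, provided that the frame is well chosen. Section 3.1 describes the frame and the channel operators. Section 3.2 states the result.

### 3.1 Directional Haar Scattering

Some restriction on the frame is necessary. If $g_k[-n]=\overline{g_k[n]}$ for all $k$, as for Gabor filters, then $\Phi$ takes the same value on $x[n]$ and on $x[-n]$, for all weights. We use the directional Haar frame of Li et al. (2016). It maps the four values of a channel on a $2\times2$ block to seven values:

$$W(z_1,z_2,z_3,z_4)=\frac14\Big(\sum_a z_a,\ \big(|z_a-z_b|\big)_{a<b}\Big). \tag{5}$$

On a finite grid we use the normalized norm $\|z\|^2=\mathrm{Ave}_n\|z[n]\|^2$. The squares of the seven outputs sum to $\frac14\sum_a z_a^2$. Hence the filters satisfy (1), and $W$ is a contraction which preserves the energy of each channel on each block. The output $\Phi(x)$ depends on the square $Q=\{0,\dots,2^J-1\}^2$, which has $d=4^J$ pixels.

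Suppose that each channel is nonnegative and is non-zero at no more than one position. On such arrays, any number of layers (5) reduces distances by a total factor of at most $\sqrt2$. The task of the channel contractions is to create this sparsity at a small cost. We first encode the value of each pixel in a few localized channels. We then apply

$$Tz=\frac{z\otimes z\otimes z}{\|z\|^2},\qquad T0=0, \tag{6}$$

after about $\log_3J$ of the early wavelet layers. Each channel now tests the values of about $J$ pixels. If the image contains some noise, such a test is unlikely to succeed at two of the $4^J$ positions. Since $T$ is $\sqrt3$-Lipschitz, the total cost is of order $\sqrt J$.

Homogeneous maps such as (6) appear in convolutional kernel networks (Bietti & Mairal, 2019). The fact that noise makes patterns of logarithmic size unique is used in the smoothed analysis of edit distance (Andoni & Krauthgamer, 2012).

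### 3.2 The Optimal Gain

A *mixture of noise level $\sigma$* is a random image

$$x=\mu+\sigma w,\qquad \sup_n\mathbb E\,\mu[n]^4\le1, \tag{7}$$

where $\mu$ is independent of the white noise $w$ and otherwise arbitrary. Up to normalization, this includes the Gaussian mixture model of Anonymous (2021), with any number of components. It also includes the classes (3). The next theorem is proved in Appendix C.

**Theorem 3.1.** *Let $W$ be the directional Haar layer. For every $\varepsilon\in(0,1)$ there is a constant $A_\varepsilon$ with the following property. Let $J\ge2$, $0<\sigma\le1$ and*

$$\kappa=A_\varepsilon\,\sigma^{-1}\sqrt J .$$

*For every contraction $\Psi$ of the normalized space $\mathbb R^Q$ into a Euclidean space, there is a learned scattering $\Phi$ of depth $J$ such that all mixtures of noise level $\sigma$ satisfy*

$$\mathbb E\,\|\kappa\,\Phi(x)-\Psi(x)\|^2\le\varepsilon^2. \tag{8}$$

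*Only $C_J$ depends on $\Psi$. For fixed $\varepsilon$ and $\sigma$, the preceding layers have a number of channels that is polynomial in $d$.*

The contraction $\Psi$ may be any contractive network with learned spatial filters. When the classes are mixtures, (8) implies that each class mean of $\kappa\Phi$ is within $\varepsilon$ of the corresponding mean of $\Psi$. The same holds for $(\mathrm{Tr}\,\Sigma_W)^{1/2}$. Some noise is necessary, because the two checkerboards $\pm(-1)^{n_1+n_2}$ have the same output for all weights.

**Sharpness** Take $\ell=(2^{J-1},0)$, and let $\Psi(x)$ be the average of $\frac12|x[n]+x[n+\ell]|$ over the pairs $n,n+\ell\in Q$. This is a contraction. If (8) holds for both classes (3) with $\varepsilon\le1/27$, then the class means of $\kappa\Phi$ differ by at least $1/27$. Corollary 2.2 gives $\kappa\ge c\sqrt J$ for any wavelet frame and any depth of $\Phi$, with $c>0$ depending on the frame. For fixed $\sigma$ and $\varepsilon\le 1/27$, the optimal gain for the directional Haar frame is therefore

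$$\kappa\asymp\sqrt{\log d},$$

and no wavelet frame achieves a smaller order. Theorem 2.1 is sharp as well. Applying (8) to white noise, with $\Psi$ an isometry and $\varepsilon=1/2$, gives weights for which $V_J\ge1/(4A_{1/2}^2J)$.

**Soft-thresholding** The intermediate contractions can be reduced to single tight frame soft-thresholdings without bias, while keeping a polylogarithmic gain. The threshold is equal to the root mean square of the frame coefficients. The proof is in Appendix D.

**Proposition 3.2.** *With $\kappa=A'_\varepsilon\,\sigma^{-1}J^{3/2}$, the bound (8) is achieved by a network in which each of $C_1,\dots,C_{J-1}$ is either the identity or an operator $R\rho F$, where $F^TF=\mathrm{Id}$, $\rho$ is a soft-thresholding and $\|R\|\le1$.*

## 4 CONCLUSION

Fixed wavelet modulus layers concentrate textures around their means at the rate $1/J$, whatever is learned along channels. The same mechanism costs a factor $\sqrt{\log d}$ in mean separation for classes that differ by long-range correlations. With a suitable frame, no Gaussian mixture classification problem at a fixed noise level costs more. With an average pooling after the modulus, the worst-case cost is at least a power of $d$.

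These results describe what the architecture can represent, and say nothing about training. The constants are large, and the last contraction in Theorem 3.1 is obtained from an extension theorem. The lower bound covers all finitely supported wavelet frames, whereas the construction uses one of them. It remains open to determine which overlapping frames reach the optimal gain.

## A PROOF OF THEOREM 2.1

**Notation** Let $\theta_n$ be the translation by $n$, acting on functions of the noise. Set $Y_j=Z_j[0]$, so that $Z_j[n]=\theta_{2^jn}Y_j$. With $U_{j,k}=Z_j\star g_k[0]$ we have

$$Y_{j+1}=C_{j+1}\big(U_{j,0},|U_{j,1}|,\dots,|U_{j,K}|\big).$$

For $j\ge j_0$, the variable $Y_j$ depends on the noise within distance $(L+1)2^j$ of the origin. For $U_{j,k}$ and $Y_{j+1}$ this distance is at most $(2L+1)2^j$. Let

$$\mathcal T=\{t\in\mathbb Z^2:|t|\le 4L+2\},\qquad N=|\mathcal T|.$$

If $t\notin\mathcal T$, each of $Y_j$, $U_{j,k}$ and $Y_{j+1}$ is independent of its translate by $2^jt$. We write $\|\cdot\|_p$ for the $L^p$ norm of a scalar random variable. Integrals over frequencies use the uniform probability measure on the torus.

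We use four quadratic forms. The first is the total variance $\mathrm{Var}$, and the others are

$$\mathcal D(Y)=\mathbb E\|\nabla Y\|^2,\qquad \mathcal Q_n(Y)=\tfrac12\mathbb E\|Y-\theta_nY\|^2,\qquad \mathcal I_P(Y)=P^{-2}\sum_{A}\tfrac12\mathbb E\|Y-Y^A\|^2 .$$

The sum runs over all $P\times P$ squares $A\subset\mathbb Z^2$, and $Y^A$ is obtained by resampling the noise on $A$. Complex channels count as pairs of real channels.

**Lemma A.1.** *Each of these forms $\mathcal F$ satisfies*

$$\mathcal F(Y_{j+1})\le\mathcal F(U_{j,0})+\sum_{k\ge1}\mathcal F(|U_{j,k}|)\le\sum_{k\ge0}\mathcal F(U_{j,k})=\mathcal F(Y_j). \tag{9}$$

*Proof.* Each form is additive over channels and is reduced by contractions, which gives the inequalities. Each is invariant under translations. Condition (1) means that $\mathrm{Re}\sum_{k,m}g_k[m]\overline{g_k[m+t]}$ equals 1 for $t=0$ and vanishes otherwise. Expanding $\sum_k\mathcal F(U_{j,k})$ bilinearly gives the equality. ∎

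With the Gaussian Poincaré inequality, this gives $V_j\le\mathcal D(Y_j)\le\mathcal E$. Since $\mathbb E\,U_{j,k}=0$ for $k\ge1$, we also obtain the relation between variance loss and sparsity noted by Mallat & Waldspurger (2013):

$$\sum_{k\ge1}\big\|\,\mathbb E|U_{j,k}|\,\big\|^2\le V_j-V_{j+1}. \tag{10}$$

**Lemma A.2.** *There is $c_0\in(0,1)$, and for each $\xi>0$ a constant $B_\xi$, with the following property. Let $y$ be a centered real stationary field whose covariance vanishes outside $\mathcal T$, and let $u_k=y\star g_k[0]$. Then*

$$\sum_{k\ge1}\|u_k\|_2^2\ge c_0\|y[0]\|_2^2,\qquad \|y[0]\|_1^2\le\xi\|y[0]\|_2^2+B_\xi\sum_{k\ge1}\|u_k\|_1^2. \tag{11}$$

*Proof.* The spectral density of $y$ is at most $N\|y[0]\|_2^2$. The function $1-|\hat g_0|^2$ is a nonnegative, non-zero trigonometric polynomial, so it is positive almost everywhere. Choose $c_0$ so that the set where it is below $2c_0$ has measure at most $1/(2N)$. At least half of the spectral mass lies outside this set, and (1) gives the first inequality.

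Let $\tilde g[m]=\overline{g[-m]}$ and $a=g_0\star\tilde g_0$. By (1), $y-a\star y=\mathrm{Re}\sum_{k\ge1}\tilde g_k\star g_k\star y$. For any integer $M$,

$$y=a^{\star M}\star y+\sum_{0\le l<M}a^{\star l}\star\mathrm{Re}\sum_{k\ge1}\tilde g_k\star(g_k\star y).$$

The first term has a second moment at most $N\|y[0]\|_2^2\int|\hat g_0|^{4M}$, which is below $\frac\xi2\|y[0]\|_2^2$ for $M$ large. By stationarity, the $L^1$ norm of the second term is at most a constant times $\sum_{k\ge1}\|u_k\|_1$. ∎

The next lemma shows that a sparse sum of independent polynomials cannot be correlated with many lacunary translates. Its second half is the argument behind the inequalities of Rudin (1960) and Chang (2002). We use Gaussian hypercontractivity: a polynomial $f$ of degree at most $D$ in Gaussian variables satisfies $\|f\|_4^4\le9^D\|f\|_2^4$ (Janson, 1997, Chapter 5).

**Lemma A.3.** *Let $S=\sum_{q\in\mathbb Z^2}S_q$ be a finite sum of independent centered Gaussian polynomials of degree at most $D$, and let $a(q)=\|S_q\|_2$. For $t\in\mathbb Z^2\setminus\{0\}$ and $s\ge1$,*

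$$\frac1s\sum_{l=0}^{s-1}\sum_qa(q)\,a(q+2^lt)\le\sqrt{5D/s}\;\|S\|_2^2+3\,\|S\|_1^{1/2}\|S\|_2^{3/2}.$$

*Proof.* Call $q$ light if $a(q)^2\le9^{-D}\|S\|_2^2$, and let $S'$ be the sum of the light terms. Independence and hypercontractivity give

$$\|S'\|_4^4\le3\|S'\|_2^4+9^D\sum_{q\text{ light}}a(q)^4\le4\|S\|_2^2\|S'\|_2^2.$$

Hölder's inequality gives $\|S'\|_2^6\le\|S'\|_1^2\|S'\|_4^4$. Also $\|S'\|_1\le\|S\|_1$, because $S'$ is a conditional expectation of $S$. Hence $\|S'\|_2^2\le2\|S\|_1\|S\|_2$. Deleting the light entries of $a$ changes the left-hand side by at most $2\|S'\|_2\|S\|_2\le3\|S\|_1^{1/2}\|S\|_2^{3/2}$.

Let $b$ be the remaining sequence, which we may suppose non-zero. It has at most $9^D$ non-zero entries, so the probability density $p=|\hat b|^2/\|b\|^2$ is at most $9^D$. Its contribution is $s^{-1}\|b\|^2\int fp$, where $f(\omega)=\sum_{l<s}\cos(2^l\langle t,\omega\rangle)$.

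By convexity, $e^{\lambda v}\le\cosh\lambda+v\sinh\lambda$ for $|v|\le1$. No non-trivial combination of the $2^l$ with coefficients in $\{0,\pm1\}$ vanishes. Expanding the product over $l$ thus gives $\int e^{\lambda f}\le(\cosh\lambda)^s\le e^{s\lambda^2/2}$. By Jensen's inequality, $\lambda\int fp\le D\log9+s\lambda^2/2$. Optimizing over $\lambda>0$ gives $\int fp\le\sqrt{2sD\log9}\le\sqrt{5sD}$. ∎

**Lemma A.4.** *There are $\delta\in(0,1)$ and $B_1$, depending only on the frame, such that if $j\ge j_0$ and $V_{j+\nu}\ge(1-\delta)V_j>0$, then $\nu+1\le B_1\mathcal E/V_j$.*

*Proof.* Set $c_1=c_0/(2N)$. Choose $\xi$, then $\delta$, then an integer $b$, so that

$$5\xi^{1/4}\le\frac{c_1}4,\qquad \delta\le\frac{c_0}{8N},\quad (B_\xi+3)\delta\le\xi,\quad 2\sqrt{3\delta}\le\frac{c_1}4,\qquad \big(1+(2L+2)2^{-b}\big)^2\le1+\delta .$$

Write $V=V_j$ and $\nu=b+s+1$. Since $\mathcal E/V\ge1$, we may assume that $s\ge8N/c_0$. Let

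$$Y=Y_{j+b+s}-\mathbb EY_{j+b+s},\qquad \Gamma(n)=\mathbb E\langle Y,\theta_nY\rangle,\qquad I=\{j+b,\dots,j+b+s-1\}.$$

*Step 1: the moduli create correlations.* For $j\le i\le j+\nu$, put $G_i(n)=V-\mathcal Q_n(Y_i)$. It is non-decreasing in $i$ by (9), and $|G_i(n)|\le V$. It equals the total covariance of $Y_i$ and $\theta_nY_i$ plus $V-V_i$, and $0\le V-V_i\le\delta V$.

Let $u$ be a channel of $U_{i,k}$ with $k\ge1$. Then

$$\mathcal Q_n(u)-\mathcal Q_n(|u|)=\mathbb E\,|u||\theta_nu|-\mathrm{Re}\,\mathbb E\,u\,\overline{\theta_nu}.$$

Sum this identity over $n=2^it$ with $t\in\mathcal T$. The covariances add up to the spectral density of the field $(\theta_{2^it}u)_t$ at frequency 0, which vanishes because $\hat g_k(0)=0$. The other terms are nonnegative, and the one at $t=0$ is $\|u\|_2^2$. Summing over channels and using (9) and (11), we get for $i\in I$

$$\sum_{t\in\mathcal T}G_{i+1}(2^it)\ge H_i+c_0V_i,\qquad\text{where } H_i=\sum_{t\in\mathcal T}G_i(2^it).$$

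The terms on the left with $t\in2\mathbb Z^2$ all appear in $H_{i+1}$. The remaining terms of $H_{i+1}$ involve independent variables, so each equals $V-V_{i+1}\ge0$. Hence

$$\sum_{t\in\mathcal T\setminus2\mathbb Z^2}G_{i+1}(2^it)\ge H_i-H_{i+1}+c_0(1-\delta)V.$$

Sum over $i\in I$, and use $|H_i|\le NV$ and $G_{i+1}(n)\le G_{j+b+s}(n)\le\Gamma(n)+\delta V$. This gives

$$\sum_{t\in\mathcal T\setminus2\mathbb Z^2}\ \sum_{i\in I}\Gamma(2^it)\ge\big(c_0(1-\delta)-N\delta\big)sV-2NV\ge\tfrac12c_0sV .$$

There is therefore a $t\ne0$ such that

$$\mathrm{Ave}_{i\in I}\,\Gamma(2^it)\ge c_1V. \tag{12}$$

*Step 2: $Y$ is close to a sum of local polynomials.* Let $P=2^{j+b}$. At most $(P+(2L+2)2^j)^2$ squares of side $P$ meet the window on which $Y_j$ depends, and each contributes at most $V$ to the sum defining $\mathcal I_P$. Hence $\mathcal I_P(Y)\le\mathcal I_P(Y_j)\le(1+\delta)V$. The form $\mathcal I_P$ is an average over the $P^2$ translates of the square grid of side $P$. For one of these grids,

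$$\sum_{A\text{ in the grid}}\tfrac12\mathbb E\|Y-Y^A\|^2\le(1+\delta)V.$$

Expand $Y=\sum_{\alpha\ne0}\hat Y_\alpha h_\alpha$ in the orthonormal Hermite basis. The left-hand side equals $\sum_\alpha n(\alpha)\|\hat Y_\alpha\|^2$, where $n(\alpha)\ge1$ counts the squares of the grid on which $h_\alpha$ depends. Since $\mathbb E\|Y\|^2\ge(1-\delta)V$, the terms with $n(\alpha)\ge2$ have energy at most $2\delta V$. Since $\sum_\alpha|\alpha|\|\hat Y_\alpha\|^2=\mathcal D(Y)\le\mathcal E$, the terms of degree above $D=\mathcal E/(\delta V)$ have energy at most $\delta V$. The sum $S$ of all other terms satisfies

$$\mathbb E\|Y-S\|^2\le3\delta V,\qquad\mathbb E\|S\|^2\le V. \tag{13}$$

Each channel $S^c$ has the form required by Lemma A.3, where $q$ indexes the squares of the grid.

*Step 3: $Y$ is sparse.* Apply (10) at layer $j+b+s$, together with the second inequality of (11). This gives $\sum_c\|Y^c\|_1^2\le(\xi+B_\xi\delta)V$. By (13),

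$$\sum_c\|S^c\|_1^2\le2(\xi+B_\xi\delta+3\delta)V\le4\xi V .$$

*Step 4: comparison.* For $i\in I$, the translation by $2^it$ shifts the indices of the grid by $2^{i-j-b}t$. By independence and the Cauchy–Schwarz inequality, $\mathrm{Ave}_{i\in I}\,\mathbb E(S^c\,\theta_{2^it}S^c)$ is at most the left-hand side of Lemma A.3. We sum over $c$ with Hölder's inequality, and replace $S$ by $Y$ with (13):

$$\mathrm{Ave}_{i\in I}\,\Gamma(2^it)\le\Big(\sqrt{5D/s}+3(4\xi)^{1/4}+2\sqrt{3\delta}\Big)V\le\Big(\sqrt{5D/s}+\frac{c_1}2\Big)V.$$

Together with (12), this gives $s\le20\,\mathcal E/(c_1^2\delta V)$. ∎

**End of the proof** Suppose that $V_J>0$. For $l\ge0$, consider the layers $j\in[j_0,J]$ such that $(1-\delta)^{-l}\le V_j/V_J<(1-\delta)^{-l-1}$. They are consecutive because $V_j$ is non-increasing. By Lemma A.4, there are at most $B_1\mathcal E(1-\delta)^l/V_J$ of them. Summing over $l$ gives $J-j_0+1\le B_1\mathcal E/(\delta V_J)$. ∎

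## B PROOFS OF COROLLARY 2.2 AND PROPOSITION 2.3

**Corollary 2.2** Let $Y_j^\pm$ be the value of $Z_j[0]$ on $x_\pm$. The two fields are jointly stationary. Applying (1) to the difference of their feature maps shows that $\mathbb E\|Y_j^+-Y_j^-\|^2$ is non-increasing in $j$. It is at most $\mathbb E|x_+[0]-x_-[0]|^2=1$, which settles the case $|\ell|<2L$.

Otherwise, let $j=\lfloor\log_2(|\ell|/(2L))\rfloor$. The variables $Y_i^\pm$ for $i\le j$ depend on a window in which no two pixels differ by $\ell$. On this window, both classes are Gaussian white noises of variance $\frac12+\sigma^2\le\frac32$. The class means are thus equal up to depth $j$. Theorem 2.1, applied to white noise with $j_0=0$, gives

$$\mathbb E\|Y_j^+-Y_j^-\|^2\le4V_j\le\frac{6B}{j+1}.$$

This bound persists at all later layers, and it dominates the squared distance between the class means. ∎

**Proposition 2.3** The pooling doubles the support of each layer, so we replace $L$ by $2L$ in the definitions of $\mathcal T$ and $c_0$. By (1) and (11), filtering a channel of $|Z_j\star g_k|$ with $g_0$ multiplies its variance by at most $1-c_0$. Using (11) once more, we get for $j\ge j_0$

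$$V_{j+1}\le\mathrm{Var}(U_{j,0})+(1-c_0)\sum_{k\ge1}\mathrm{Var}(U_{j,k})\le(1-c_0^2)V_j .$$

Define $\alpha$ by $4^{-\alpha}=1-c_0^2$. Since $|\hat g_0|\le1$, the preceding proof applies with this bound in place of (2). ∎

## C PROOF OF THEOREM 3.1

Fix $\beta\ge1$ and an integer $s\ge3$. They will be chosen as functions of $\varepsilon$. Set

$$\eta=4^{-6s-2},\qquad h=\sigma\eta/2,\qquad M=\lceil4\beta/h\rceil .$$

All constants in $O(\cdot)$ are absolute in this appendix.

**Pixel code** For $a\in\mathbb Z/M\mathbb Z$, let $r_a(u)$ be the distance from $u\in\mathbb R$ to $ah+Mh\mathbb Z$. Put $\phi_a(u)=\cos(\pi r_a(u)/(2h))$ if $r_a(u)<h$, and $\phi_a(u)=0$ otherwise. The vector $\phi(u)$ is nonnegative, has norm 1 and has at most two non-zero entries. The map $\phi$ is $\pi/(2h)$-Lipschitz. If $|u|,|u'|\le\beta$ and $|u-u'|\ge2h$, then $\phi(u)$ and $\phi(u')$ have disjoint supports.

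The Gaussian density of variance $\sigma^2$, periodized modulo $Mh$, is at most $(\sigma\sqrt{2\pi})^{-1}+(Mh)^{-1}\le1/\sigma$. It follows that

$$\mathbb E\,\phi_a(u+\sigma w[n])^2\le\eta\qquad\text{for all }u\text{ and }a. \tag{14}$$

**The cube** If $z,z'$ have norms $r,r'$ and the cosine of their angle is $t$, then

$$\|Tz-Tz'\|^2=(r-r')^2+2rr'(1-t)(1+t+t^2).$$

So $T$ is $\sqrt3$-Lipschitz. For unit vectors, this distance increases with $\|z-z'\|$, and $1+t+t^2\ge2$ when $\|z-z'\|^2\le\frac12$. Unit vectors therefore satisfy

$$\min(\|Tz-Tz'\|,1)\ge\min(\sqrt2\,\|z-z'\|,1). \tag{15}$$

**The network** Let $m=\lceil\log_3J\rceil$ and $(s_0,\dots,s_m)=(s,1,\dots,1,J-s-m+1)$. If $J<s+m$, we instead truncate the list $(s,1,1,\dots)$ so that its sum is $J$, shortening the first entry if $J<s$, and we decrease $m$ accordingly. In all cases $\sum_is_i=J$, $s_i\le s3^i$ and $3^m\le3J$. Define

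$$z_0[n]=\phi(x[n]),\qquad z_{i+1}=T\,W^{s_i}z_i,\qquad\Theta(x)=z_{m+1}.$$

The array $z_{m+1}$ has a single position. Every vector $z_i[n]$ is nonnegative and has norm 1. Let

$$\Lambda=\frac\pi{2h}\,3^{(m+1)/2}\le\frac{3\pi\sqrt J}{\sigma\eta}.$$

By homogeneity, $\Theta/\Lambda$ is a learned scattering of depth $J$, with $C_0=(2h/\pi)\phi$ and each other $C_j$ equal to $\mathrm{Id}$ or $T/\sqrt3$. The logarithm of its final number of channels is $3^{m+1}(\log M+\sum_is_i3^{-i}\log7)$. For fixed $s$ and $M$, this is at most a constant times $J$.

The operator $W^{s_i}$ acts separately on blocks of $4^{s_i}$ positions. In each block, set to zero every channel of $z_i$ that is non-zero at two or more positions. Call the result $z_i^\circ$, and let $e_i(x)=\|z_i-z_i^\circ\|$. For two arrays, define

$$\Delta(z,z')^2=\mathrm{Ave}_n\min(\|z[n]-z'[n]\|^2,1).$$

**Lemma C.1.** *For any images $x,x'$,*

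$$\Delta(z_0,z_0')\le\|\Theta(x)-\Theta(x')\|+3\sum_{i=0}^m\big(e_i(x)+e_i(x')\big).$$

*Proof.* Let $v(b)\in\mathbb R^7$ be the image under (5) of a unit impulse at position $b$. Then $\|v(b)\|^2=1/4$, and $\langle v(b),v(b')\rangle=1/8$ for $b\ne b'$. An impulse of height $a\ge0$ is mapped by $W^{k}$ to $a\,v(b_1)\otimes\dots\otimes v(b_k)$, where $b_1,\dots,b_k$ are the digits of its position.

Impulses of heights $a,a'$ at the same position thus keep their distance. At different positions, their squared distance $4^{-k}(a^2+a'^2)$ becomes at least

$$4^{-k}(a^2+a'^2-aa')\ge\tfrac12\,4^{-k}(a^2+a'^2).$$

Summing over channels shows that $\|z_i^\circ-z_i'^\circ\|\le\sqrt2\,\|W^{s_i}z_i^\circ-W^{s_i}z_i'^\circ\|$ on each block. Since $W$ is a contraction, we have on each block

$$\|z_i-z_i'\|\le\sqrt2\,\|W^{s_i}z_i-W^{s_i}z_i'\|+3\|z_i-z_i^\circ\|+3\|z_i'-z_i'^\circ\|.$$

Now $\Delta(z_i,z_i')\le\min(\|z_i-z_i'\|,1)$. By (15), still on one block,

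$$\Delta(z_i,z_i')\le\min(\|z_{i+1}-z_{i+1}'\|,1)+3\|z_i-z_i^\circ\|+3\|z_i'-z_i'^\circ\|.$$

Taking the root mean square over blocks gives $\Delta(z_i,z_i')\le\Delta(z_{i+1},z_{i+1}')+3e_i(x)+3e_i(x')$. We conclude by summing over $i$. ∎

**Lemma C.2.** *Every mixture of noise level $\sigma$ satisfies $\sum_{i=0}^m(\mathbb E\,e_i(x)^2)^{1/2}=O(2^{-s})$.*

*Proof.* We attach to each channel of $z_i$ a word of $3^i$ letters in $\mathbb Z/M\mathbb Z$. The word of a channel of $z_0$ is its index. The seven channels produced by $W$ inherit the word of their parent, and $T$ concatenates three words. Let $\pi_{i,n}(\omega)$ be the sum of $z_i[n,c]^2$ over the channels $c$ whose word is $\omega$. This is a probability distribution on words. Since $W$ preserves the energy of each channel,

$$\pi_{i+1,n}=\big(\mathrm{Ave}_{n'}\,\pi_{i,n'}\big)^{\otimes3}, \tag{16}$$

where $n'$ runs over the block below $n$. Let $\Omega_{i,n}$ be the union of the supports of $\pi_{i,n'}$ over the other positions $n'$ of the block containing $n$. If a channel is non-zero at such a position, its word belongs to $\Omega_{i,n}$. Hence

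$$e_i(x)^2\le\mathrm{Ave}_n\,\pi_{i,n}(\Omega_{i,n}). \tag{17}$$

*Counting words.* Let $N_i$ be the largest possible size of the support of $\pi_{i,n}$. We have $N_0\le2$ and $N_{i+1}\le(4^{s_i}N_i)^3$. By induction, $\log_2N_i+3\le(2s+2)3^i$ for $i\le m$. Since $s_i\le s3^i$,

$$|\Omega_{i,n}|\le4^{(2s+1)3^i}.$$

*Sampling a word.* By (16), a sample of $\pi_{i,n}$ is generated by a ternary tree of height $i$. Its root is at position $n$. The three children of each node are placed independently and uniformly in the block below it. A leaf at pixel $p$ then emits the letter $a$ with probability $\phi_a(x[p])^2$, independently of the other leaves. The positions of the nodes are independent of $x$.

Condition on these positions, on $\mu$, and on the noise outside the pixels below $n$. This fixes $\Omega_{i,n}$. If the leaves occupy $k$ distinct pixels, then any given word has probability at most $\eta^k$. Indeed, we can keep one factor per pixel and apply (14). Let $X=1-k/3^i$. By (17) and the choice of $\eta$,

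$$\mathbb E\,e_i(x)^2\le\mathbb P(X>\tfrac12)+\big(4^{2s+1}\sqrt\eta\big)^{3^i}=\mathbb P(X>\tfrac12)+4^{-s3^i}. \tag{18}$$

*Repeated pixels.* There are $3^i3^{l-1}$ unordered pairs of leaves whose last common ancestor has height $l\geq1$. The two leaves of such a pair are independent and uniform among the $4^{s+l-1}$ pixels below this ancestor. The expected number of these pairs that share a pixel is thus $3^i4^{-s}(3/4)^{l-1}$.

The variable $X$ is the proportion of leaves that share a pixel with an earlier leaf. Let $l_0=\lfloor i/2\rfloor$. Then $X\le X'+X''$, where $X'$ only counts repetitions inside the same subtree of height $l_0$, and $3^iX''$ counts the coinciding pairs whose last common ancestor is higher.

The variable $X'$ is an average of $3^{i-l_0}$ independent variables in $[0,1]$, each of mean at most $4^{1-s}\le1/16$. Its variance is therefore at most $4^{1-s}3^{l_0-i}$. Moreover $\mathbb EX''\le4^{1-s}(3/4)^{l_0}$. The Chebyshev and Markov inequalities give

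$$\mathbb P(X>\tfrac12)\le\mathbb P(X'>\tfrac14)+\mathbb P(X''>\tfrac14)=O\big(4^{-s}(3/4)^{i/2}\big).$$

We insert this in (18), take square roots and sum over $i$. ∎

**Decoding** The properties of the pixel code imply that for all $u,u'\in\mathbb R$,

$$|u-u'|\le2h+2\beta\min(\|\phi(u)-\phi(u')\|,1)+2|u|1_{|u|>\beta}+2|u'|1_{|u'|>\beta}.$$

With Lemma C.1, this gives for all $x,x'\in\mathbb R^Q$

$$\|x-x'\|\le2\beta\|\Theta(x)-\Theta(x')\|+e(x)+e(x'), \tag{19}$$

where $e(x)=h+2\|x1_{|x|>\beta}\|+6\beta\sum_ie_i(x)$. By the moment bound in (7) and Lemma C.2,

$$(\mathbb E\,e(x)^2)^{1/2}=O(\eta+\beta^{-1}+\beta2^{-s}).$$

We choose $\beta$ and then $s$, depending only on $\varepsilon$, so that this is at most $\varepsilon/\sqrt3$.

Let $(\mathbf 1_x)_{x\in\mathbb R^Q}$ be an orthonormal family in an auxiliary Hilbert space. By (19), the map

$$\big(2\beta\,\Theta(x),\ e(x)\mathbf 1_x\big)\longmapsto x$$

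is well defined and $\sqrt3$-Lipschitz. Kirszbraun's theorem states that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant (Valentine, 1945). Let $G$ be such an extension. Then

$$\|G(2\beta\,\Theta(x),0)-x\|\le\sqrt3\,e(x).$$

Take $A_\varepsilon=6\sqrt3\,\pi\beta/\eta$, so that $\kappa\ge2\sqrt3\,\beta\Lambda$. The map $z\mapsto\kappa^{-1}\Psi(G(2\beta\Lambda z,0))$ is then a contraction. Composing the last channel contraction of $\Theta/\Lambda$ with it defines a learned scattering $\Phi$ such that

$$\|\kappa\Phi(x)-\Psi(x)\|\le\sqrt3\,e(x)$$

for every image $x$. Squaring and taking expectations proves (8). ∎

## D PROOF OF PROPOSITION 3.2

Run the construction of Appendix C with accuracy $\varepsilon/2$, and with $3^{-3/2}T$ in place of $T/\sqrt3$. This multiplies $\Lambda$, and hence $\kappa$, by $3^{m+1}\le9J$. The inputs of each cube lie on a sphere of known radius $r$. It is enough to approximate $3^{-3/2}T$ uniformly on this sphere by operators $R\rho F$. Indeed, all layers are contractions, so the approximation errors add up, and their sum can be made smaller than $\varepsilon/(2\kappa)$.

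We extract the third Hermite component of the soft-thresholding, in the manner of Daniely et al. (2016). Let $\gamma_1,\dots,\gamma_p$ be independent standard Gaussian vectors. Let $H(\gamma)$ be the third Hermite tensor, normalized so that $\mathbb E\langle H(\gamma),S\rangle^2=\|S\|^2$ for symmetric tensors $S$. Define

$$Fz=p^{-1/2}\big(\langle\gamma_l,z\rangle\big)_{l\le p},\qquad Ry=p^{-1/2}\sum_{l\le p}y_l\,H(\gamma_l),$$

and let $\rho$ be the soft-thresholding at level $rp^{-1/2}$. As $p\to\infty$, almost surely $F^TF\to\mathrm{Id}$ and $\|R\|\to1$. Let $\rho_1$ be the soft-thresholding at level 1. By the uniform law of large numbers on the sphere $\|z\|=r$,

$$R\rho Fz\longrightarrow r\,\mathbb E\big[\rho_1(\langle\gamma,z/r\rangle)H(\gamma)\big]=c\,Tz .$$

For a standard Gaussian variable $g$, integration by parts gives

$$c=\frac{\mathbb E[\rho_1(g)(g^3-3g)]}{\sqrt6}=\frac{\mathbb E[(g^2-1)1_{|g|>1}]}{\sqrt6}=\frac1{\sqrt{3\pi e}}>3^{-3/2}.$$

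Replace $F$ by the tight frame $F(F^TF)^{-1/2}$, which does not change the limit. Replace $R$ by $3^{-3/2}c^{-1}R$, whose norm is below 1 for $p$ large. The resulting operators converge uniformly to $3^{-3/2}T$ on the sphere. ∎
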